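\documentclass[a4paper]{lipics-v2021}
\usepackage{amsmath,amssymb,amsthm}
\nolinenumbers
\newcommand{\Traces}{\mathsf{Traces}}
\newcommand{\traces}{\mathsf{traces}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Lcl}{L_{\mathsf{cl}}}

\title{Model Checking Noisy Traces of Minimal Semi-Algebraic Systems without Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Model checking, minimal dynamical systems, noisy traces, toric words, linear recurrence sequences}

\begin{document}
\maketitle

\begin{abstract}
A noisy trace records an orbit through observations whose error tends to zero. Vahanwala showed that minimal systems satisfying a robustness condition have almost-periodic noisy traces, and that these can be checked against prefix-independent $\omega$-regular languages when their recurrent factors are computable. Our main theorem needs neither robustness nor prefix-independence: for every minimal homeomorphism of a compact space with a coding, all given semi-algebraically, and every $\omega$-regular language, it is decidable whether all, some or none of the noisy traces lie in the language. The same holds for a given algebraic starting point and a given effective noise bound that decays slowly enough. For circle rotations, noise eventually above $150|Q|^2/n$ suffices, where $|Q|$ is the number of states of a deterministic parity automaton for the language. We also give a necessary and sufficient condition for all noisy traces to be almost-periodic, and apply it to linear recurrence sequences with repeated dominant roots.
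\end{abstract}

\section{Introduction}

Divide a torus into finitely many labelled regions, and write down the labels met along an orbit of a rotation. The result is a toric word. Such words include the Sturmian words, and they are the standard model for the signs of a linear recurrence sequence (LRS) \cite{AKKOW,toric,power}. The model discards lower-order terms, so the true word can differ from the toric one whenever the orbit passes near the boundary of a region. Vahanwala \cite{V} captures this by \emph{noisy traces}: the $n$-th letter may be the label of any point within distance $\nu(n)$ of the $n$-th point of the orbit, where $\nu(n)\to0$. The noise affects only the observations, and does not accumulate.

We use the following terminology. A finite word is a \emph{recurrent factor} of $x\in\Sigma^\omega$ if it occurs infinitely often, and $x$ is \emph{almost-periodic} if each recurrent factor occurs with bounded gaps. A computable word $x$ is \emph{effectively} almost-periodic if from any $u$ one can compute an $R$ such that $u$ either occurs in every length-$R$ factor of $x$ or never occurs after position $R$. Sem\"enov \cite{Semenov} proved that membership of such a word in an $\omega$-regular language is decidable. Languages are given by deterministic parity automata $\mathcal A=(Q,\Sigma,q_{\mathsf{init}},\tau,\col)$ with all states reachable. The \emph{colour of a run} is the largest colour it sees infinitely often, and the run accepts if this is even.

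A system is called noise-robust in \cite{V} if it is minimal, its balls are connected, and no orbit meets the boundaries of the regions twice. All noisy traces of such a system are almost-periodic and have the same recurrent factors \cite[Thm.~2]{V}. A prefix-independent $\omega$-regular language therefore contains all of them or none, and one can tell which if the recurrent factors are computable \cite[Cor.~12]{V}. The boundary condition is restrictive. It fails for Sturmian systems, where queries about noise of order $1/n$ encode open Diophantine problems \cite[Sec.~5]{V}. It also fails for a two-dimensional torus cut into a grid. This leaves the question of what can be verified without it.

We begin by finding the exact hypothesis behind almost periodicity. Call a system \emph{tight} if each finite word that can be read using the closed regions can also be read using the open ones. Thm.~\ref{thm:tight} shows that tightness is necessary and sufficient for each of the three qualitative conclusions above. Connectedness plays no role here.

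Next, we apply this criterion to real algebraic LRS. We consider only the dominant roots of highest multiplicity, and assume that no two of them have a root of unity as quotient. If the toric system they define is tight, then the word recording which terms are non-negative is effectively almost-periodic (Thm.~\ref{thm:lrs}). When these roots involve a single irrational frequency, tightness is decidable and cannot be weakened (Thm.~\ref{thm:circle}). We also extend \cite[Thm.~6]{V} from order four to non-simple LRS of order five (Cor.~\ref{cor:five}). Our focus is on repeated roots because recent preprints decide Positivity for simple LRS of every order \cite{HJ,concurrent}, which by \cite{power} settles model checking for simple LRS. None of our proofs relies on those preprints.

Our main result, Thm.~\ref{thm:main}, dispenses with almost periodicity. For every minimal semi-algebraic system, in any dimension, and every $\omega$-regular language, we decide whether all, some or none of the noisy traces are accepted. The system need not be a rotation. We decide the same questions for a given algebraic starting point and a given effective noise bound, provided the bound eventually exceeds a computable threshold $\nu_0(n)\to0$. The proof builds a finite graph whose closed walks describe exactly the colours of runs on noisy traces. The graph also gives a procedure for individual traces, which halts whenever a finite prefix determines the answer at this level of noise (Cor.~\ref{cor:single}).

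Lastly, we make the threshold explicit (Thm.~\ref{thm:rates}). It is $n^{-\kappa}$, with $\kappa>0$ computable, for rotations of tori by points with algebraic coordinates. It is $150|Q|^2/n$ for circle rotations, Sturmian ones included, whatever the irrational angle and the coding. An example shows that our description of the runs can fail at noise $1/(3n+3)$.

The closest earlier results without noise are those of Delvenne, K\r{u}rka and Blondel \cite{DKB}, who decide model checking for effective minimal symbolic systems, and of Salo \cite{Salo}, who shows that this fails already for quasiminimal subshifts. For perturbations of the dynamics itself, Asarin and Bouajjani \cite{AB} show that reachability is undecidable in general. Our saturation step adapts \cite[Thm.~11]{V}. It adds the familiar fact that return words to a word of minimal rank act as permutations; see \cite{Semenov,AKKOW,density,preservation} for related arguments. Our use of connectedness is prompted by Conley's theory \cite{Conley}, in which a connected set of chain-recurrent points lies in one chain class. The new step is Lem.~\ref{lem:steer}, which steers the automaton along a prescribed true orbit with arbitrarily small noise.

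\section{Tight Dynamical Systems}

\subsection{Covers for the coding}

\begin{definition}
A \emph{coded system} $(X,T,(C_b)_{b\in\Sigma})$ consists of:
\begin{enumerate}
\item a compact metric space $(X,d)$;
\item a homeomorphism $T:X\to X$ that is minimal, i.e., all forward orbits are dense;
\item finitely many non-empty closed sets $C_b$ covering $X$, such that the open sets $S_b=X\setminus\bigcup_{b'\ne b}C_{b'}$ have dense union.
\end{enumerate}
It is \emph{semi-algebraic} if $X$ is a subspace of a Euclidean space and $X,d,T,C_b$ are given by first-order formulas over the ordered field of reals with algebraic coefficients.
\end{definition}

Our algorithms take conditions 1--3 as a promise. They use the decidability of the theory of the reals and the computability of connected components of semi-algebraic sets \cite{BPR}.

A \emph{noise function} is a map $\nu:\mathbb N\to\mathbb R_{>0}$ tending to $0$. It \emph{converges effectively} if from a rational $\delta>0$ one can compute an index beyond which $\nu<\delta$. It is \emph{effective} if, in addition, its values are algebraic and computable. Put
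\[
\traces(\alpha,\nu)=\{x\in\Sigma^\omega \mid \forall n.\ d(T^n\alpha,C_{x(n)})<\nu(n)\},
\qquad \Traces=\bigcup_{\alpha,\nu}\traces(\alpha,\nu).
\]
A coding $\sigma:X\to\Sigma$ as in \cite{V} gives a coded system with the same noisy traces, by taking $C_b=\cl(\sigma^{-1}(b))$.

For a finite word $w$ define
\[
X_w=\bigcap_{i<|w|}T^{-i}S_{w(i)},\qquad
K_w=\bigcap_{i<|w|}T^{-i}C_{w(i)},\qquad
\err(z,w)=\max_{i<|w|}d(T^iz,C_{w(i)}),
\]
with error $0$ for the empty word. The set $X_w$ is open and lies in $K_w$, which is the zero set of the continuous function $\err(\cdot,w)$. The languages
\[
L_\star=\{w\mid X_w\neq\emptyset\}\ \subseteq\ \Lcl=\{w\mid K_w\ne\emptyset\}
\]
are closed under factors, and are decidable for semi-algebraic systems. The system is \emph{tight} if $L_\star=\Lcl$.

\begin{lemma}\label{lem:basic}
Every coded system has the following properties.
\begin{enumerate}
\item If $|u|=|w|$ and $X_u\cap K_w\neq\emptyset$, then $u=w$.
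\item For each $n$, the set $\bigcup_{|w|=n}X_w$ is dense.
\item Every $z\in X$ has a \emph{clean coding}: a word $y\in\Sigma^\omega$ with $T^nz\in C_{y(n)}$ for all $n$, all of whose factors lie in $L_\star$.
\item For each $\varepsilon>0$ there is a least $h(\varepsilon)\in\mathbb N$ such that for all $z,z'\in X$, some $0\le n\le h(\varepsilon)$ satisfies $d(T^nz,z')\le\varepsilon$.
\item For each $u\in L_\star$ there is an $R$ such that every length-$R$ word of $\Lcl$ contains $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 holds because $S_b$ misses $C_{b'}$ for $b'\neq b$. The set in item 2 is a finite intersection of dense open sets. Consequently there are words $w$ of every length with $z\in\cl(X_w)$. They form a prefix-closed set, and K\H{o}nig's lemma gives item 3.

For a non-empty open set $O$, the sets $T^{-n}O$ with $n\ge0$ cover $X$, so finitely many do. Applying this to a finite cover by balls of radius $\varepsilon/2$ gives item 4. Applying it to $X_u$, and using item 1, gives item 5.
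\end{proof}

\subsection{Characterising Robustness}

\begin{lemma}\label{lem:factors}
Let $x\in\Traces$. Every word of $L_\star$ occurs in $x$ infinitely often and with bounded gaps, and every recurrent factor of $x$ lies in $\Lcl$. If $x$ has a recurrent factor outside $L_\star$, then $x$ is not almost-periodic.
\end{lemma}
\begin{proof}
Let $u\in L_\star$, and let $B\subseteq X_u$ be a closed ball of positive radius. For each $w\ne u$ of length $|u|$, the function $\err(\cdot,w)$ has a positive minimum on $B$. Once the noise is below all these minima, each visit to $B$ starts an occurrence of $u$, and the visits have bounded gaps.

If $w\notin\Lcl$, then $\err(\cdot,w)$ has a positive minimum on $X$, so $w$ occurs finitely often. Finally, arbitrarily long words of $L_\star$ occur arbitrarily late in $x$, and none of them contains a word outside $L_\star$.
\end{proof}

\begin{theorem}\label{thm:tight}
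For a coded system, the following are equivalent.
\begin{enumerate}
\item The system is tight.
\item Every noisy trace is almost-periodic.
\item All noisy traces have the same recurrent factors.
\item Every prefix-independent $\omega$-regular language contains $\Traces$ or is disjoint from it.
\end{enumerate}
If the system is tight and semi-algebraic, then every computable noisy trace with effectively converging noise is effectively almost-periodic, uniformly in these data.
\end{theorem}
\begin{proof}
By Lem.~\ref{lem:factors}, item 1 implies items 2 and 3. These imply item 4 by \cite[Thm.~11]{V}, which states that a prefix-independent $\omega$-regular language cannot separate almost-periodic words with the same recurrent factors.

Conversely, let $w\in\Lcl\setminus L_\star$ and $z\in K_w$. Take any $\alpha\in X$ and a clean coding $y$ of $\alpha$. Choose times $n_j$ with $n_{j+1}\ge n_j+|w|$ and $T^{n_j}\alpha\to z$. Obtain $x$ from $y$ by overwriting with $w$ at each $n_j$. As $\err(T^{n_j}\alpha,w)\to0$, both $x$ and $y$ are noisy traces. The word $w$ recurs in $x$ and is absent from $y$. So item 3 fails, item 2 fails by Lem.~\ref{lem:factors}, and the language ``$w$ occurs infinitely often'' refutes item 4.

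For effectiveness, let $u$ be given. If $u\notin L_\star=\Lcl$, compute a positive lower bound on $\err(\cdot,u)$, and from it an index beyond which $u$ cannot occur. If $u\in L_\star$, search for an $R$ as in Lem.~\ref{lem:basic}(5). The first case gives an $N$ beyond which all length-$R$ factors lie in $L_\star$. Every factor of length $N+R$ then contains $u$.
\end{proof}

In particular, the noise-robust systems of \cite{V} are tight. For rotations, tightness can be checked locally.

\begin{proposition}\label{prop:local}
A coded system in which $T$ is a translation of a compact abelian group is tight if and only if $K_w=\cl(X_w)$ for every $w$.
\end{proposition}
\begin{proof}
The condition clearly implies tightness. Suppose the system is tight and $z\in K_w$. Extend $w$ to an infinite word $y$ with $T^nz\in C_{y(n)}$ for all $n$. The sets $\cl(X_v)$, for prefixes $v$ of $y$, are non-empty, compact and nested. Write a common point as $z+a$. Then also $T^nz+a\in C_{y(n)}$ for all $n$.

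For $b\ne b'$, the dense orbit of $z$ thus avoids the open set $S_b\cap(S_{b'}-a)$, which must be empty. Hence the open set $X_w-a$ misses $X_{w'}$ for all $w'\ne w$ of length $|w|$. By Lem.~\ref{lem:basic}(2) it lies in $\cl(X_w)$. Therefore $z\in\cl(X_w-a)\subseteq\cl(X_w)$.
\end{proof}

\section{Sign Descriptions of Non-Simple LRS}

Write a non-zero real algebraic LRS as $\mu_n=\sum_\lambda p_\lambda(n)\lambda^n$, with distinct non-zero roots $\lambda$ and non-zero polynomials $p_\lambda$. It is \emph{simple} if all $p_\lambda$ are constant. Its \emph{sign description} lists the signs of its terms over $\{-1,0,1\}$. Its \emph{positivity word} is obtained by replacing $0$ with $1$.

The \emph{dominant} roots are those of largest modulus $\rho$. Among them, we call \emph{leading} the roots $\lambda_1,\dots,\lambda_D$ whose polynomials have the largest degree $m$. We say that $\mu$ is \emph{admissible} if no quotient of distinct leading roots is a root of unity. Put $\gamma=(\lambda_1/\rho,\dots,\lambda_D/\rho)$ and $f(z)=\sum_j a_jz_j$, where $a_j$ is the top coefficient of $p_{\lambda_j}$. Then
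\begin{equation}\label{eq:leading}
\mu_n=n^m\rho^n\bigl(f(\gamma^n)+O(1/n)\bigr)
\end{equation}
with a computable implied constant. The closure $X$ of $\{\gamma^n\mid n\in\mathbb N\}$ is a computable semi-algebraic group (see \cite{OWsimple}). Multiplication by $\gamma$ is minimal on $X$, and $f$ is real on $X$.

Suppose $\mu$ is admissible. Then the coordinates $z_j$ are distinct characters of the identity component of $X$. So $f$ vanishes identically on no component, and by analyticity its zero set is nowhere dense. The sets $C_b=\{z\in X\mid bf(z)\ge0\}$ for $b=\pm1$, omitting one if it is empty, therefore define a semi-algebraic coded system. We call it the \emph{leading system} of $\mu$.

\begin{theorem}\label{thm:lrs}
An admissible real algebraic LRS $\mu$ has finitely many zeros. If its leading system is tight, then its positivity word is effectively almost-periodic, uniformly in $\mu$. The same then holds for its sign description, given the set of zeros.
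\end{theorem}
\begin{proof}
If $\mu$ had infinitely many zeros, it would vanish on a progression $r+p\mathbb N$ by the Skolem--Mahler--Lech theorem. By \eqref{eq:leading}, $f$ would vanish at all limit points of $(\gamma^{r+pn})_n$. These include a whole component of $X$, which is impossible.

Let $x$ be the positivity word. If a letter was omitted, then $f$ has constant non-zero sign, and $x$ is constant from a computable index. Otherwise, compute $A$ such that $x(n)f(\gamma^n)\ge-A/(n+1)$ for all $n$, and put
\[
\nu(n)=\frac1{n+1}+\max\Bigl\{d(z,C_b)\Bigm| b=\pm1,\ z\in X,\ bf(z)\ge-\frac A{n+1}\Bigr\}.
\]
This function is computable and decreasing, and it tends to $0$ by compactness. Hence it converges effectively. Since $x\in\traces(1,\nu)$, Thm.~\ref{thm:tight} applies. Changing finitely many known positions preserves effective almost periodicity.
\end{proof}

The zero set is computable when there are at most three dominant roots and no two have a root of unity as quotient \cite{MST}; see \cite[Lem.~7]{V}. The preprint \cite[Thm.~1.1]{JH} computes the zero set of every integer LRS, and the algebraic case follows by multiplying Galois conjugates. Granting that result, the zeros need not be supplied.

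For a single frequency we obtain a dichotomy.

\begin{theorem}\label{thm:circle}
Let $\xi$ be an algebraic number of modulus $1$ that is not a root of unity. Let $F\neq0$ be a Laurent polynomial with algebraic coefficients that is real on the unit circle. The following are equivalent, and it is decidable whether they hold.
\begin{enumerate}
\item $F$ changes sign at each of its zeros on the circle, and no two of these zeros have quotient $\xi^j$ with $j\ge1$.
\item The rotation by $\xi$, coded by the sets $\{bF\ge0\}$, is tight.
\item Every real algebraic LRS with leading term $n^m\rho^nF(\xi^n)$ in \eqref{eq:leading}, for any $m$ and $\rho$, has an almost-periodic sign description.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 is decidable because one can decide whether an algebraic number is a power of $\xi$ \cite{KL}.

Assume item 1 and let $z\in K_w$. At most one $i<|w|$ has $F(\xi^iz)=0$, and moving $z$ slightly to the appropriate side puts it in $X_w$. This gives item 2. Conversely, a zero without a sign change lies in $C_b\setminus\cl(S_b)$ for some $b$. If $\zeta$ and $\xi^j\zeta$ are both zeros, then at least four words $w$ of length $j+1$ have $\zeta\in K_w$. At most two have $\zeta\in\cl(X_w)$, one for each side of $\zeta$. In either case Prop.~\ref{prop:local} shows that item 2 fails.

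The leading system of an LRS as in item 3 is the image of the system in item 2 under $z\mapsto(z^e)_e$, where $e$ ranges over the exponents in $F$. The two have the same $L_\star$ and $\Lcl$. So item 2 implies item 3 by Thm.~\ref{thm:lrs}.

Finally, suppose $w\in\Lcl\setminus L_\star$, and choose an algebraic point $\zeta\in K_w$. By interpolating and taking the real part, find a Laurent polynomial $E$ with algebraic coefficients, real on the circle, such that $E(\xi^i\zeta)=w(i)$ for $i<|w|$. Let $\Lambda$ be a Lipschitz constant for $F$ on the circle, take an integer $A>6\pi\Lambda$, and put
\[
\mu_n=nF(\xi^n)+A\,E(\xi^n).
\]
For irrational $\theta$ and real $\varphi$, there are infinitely many $n>0$ for which $n\theta-\varphi$ is within $3/n$ of an integer \cite[Thm.~440]{HW}. Hence $|\xi^n-\zeta|<6\pi/n$ infinitely often. Along these $n$, for each $i<|w|$,
\[
w(i)\mu_{n+i}\ \ge\ -6\pi\Lambda\,\frac{n+i}{n}+A-o(1),
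\]
which is eventually positive. So $w$ recurs in the positivity word. This word is a noisy trace by the proof of Thm.~\ref{thm:lrs}, and hence is not almost-periodic by Lem.~\ref{lem:factors}. It differs from the sign description in finitely many places, so item 3 fails.
\end{proof}

The implication from item 1 to item 3 can also be derived from \cite[Thm.~2]{V}, and an individual LRS whose sign description is not almost-periodic appears in \cite[Sec.~4]{AKKOW}. To illustrate the dichotomy, let $F(\xi^n)=a+b\cos(n\theta+\varphi)$ with $b\ne0$. The conditions hold exactly when $|a/b|\neq|\cos(j\theta/2)|$ for every $j\ge0$. In particular they hold when $a=0$, so an admissible LRS with two leading roots always has a tight leading system.

Tight systems also exist with many frequencies. Let $\xi_1,\dots,\xi_r$ be multiplicatively independent, and let each pair $(\xi_j,F_j)$ satisfy item 1. Code the $r$-torus by the sign of $\prod_jF_j(z_j)$. Along an orbit each factor vanishes at most once, and a small change of $z_j$ gives it either sign at that moment. So the system is tight. If two of the $F_j$ have zeros on the circle, then the boundary meets its own translate, and the system is not noise-robust in the sense of \cite{V}.

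\begin{corollary}\label{cor:five}
The sign description of a non-simple real algebraic LRS of order at most five is effectively almost-periodic, uniformly in the LRS.
\end{corollary}
\begin{proof}
The sign description is effectively ultimately periodic if there is only one leading root, or if every root has a positive real power. Assume neither holds, and take a root $\lambda$ such that $\lambda/\bar\lambda$ is not a root of unity.

If $\lambda$ is repeated, then besides $\lambda,\bar\lambda$ there is at most one root, which is real and simple. So the leading roots are $\lambda,\bar\lambda$, and the leading system is tight. The zeros are computable by \cite{MST}, and Thm.~\ref{thm:lrs} applies.

If $\lambda$ is simple, the other roots are $\bar\lambda$, a repeated real root $r$, and at most one simple real root $r'$. The root $r$ is not dominant, as it would then be the only leading root. Thus the dominant roots are $\lambda,\bar\lambda$ and possibly $r'$, all simple. These are cases 2 and 3 of \cite[Thm.~6]{V}.
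\end{proof}

Granting the preprint \cite[Thm.~1.1]{HJ} for the simple case, via \cite{power}, membership in $\omega$-regular languages is thus decidable for sign descriptions of all real algebraic LRS of order at most five. At order six, deciding Positivity alone would resolve open problems in Diophantine approximation \cite{OWlow}.

\section{Verification without Robustness}

In this section we fix a parity automaton $\mathcal A$ and a coded system whose space $X$ is locally connected. This includes every semi-algebraic system, and every space with connected balls. We do not assume tightness. Write $\col(p,w)$ for the largest colour of a state entered while reading $w$ from $p$, with value $0$ for the empty word.

\subsection{A finite graph}

We first find a word after which noise-free behaviour is reversible.

\begin{lemma}\label{lem:saturate}
There are a non-empty word $u\in L_\star$ and a function $g:I\to\mathbb N$, where $I=\tau(Q,u)$, with the following properties.
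\begin{enumerate}
\item For all $p\in Q$ and $v\in\Sigma^*$, we have $\tau(p,vu)\in I$ and $g(\tau(p,vu))\le\col(p,vu)$.
\item If $uvu\in L_\star$, then $\pi:q\mapsto\tau(q,vu)$ permutes $I$, and $g(\pi(q))=\col(q,vu)=g(q)$ for all $q\in I$.
\end{enumerate}
For semi-algebraic systems, $u$ is computable.
\end{lemma}
\begin{proof}
Start with any non-empty $u\in L_\star$. Call $v$ \emph{harmless} if $|\tau(Q,uvu)|=|\tau(Q,u)|$ and $\col(p,uvu)=\col(p,u)$ for all $p$. The first condition says that $vu$ permutes $\tau(Q,u)$. While some $v$ with $uvu\in L_\star$ is not harmless, replace $u$ by $uvu$. In each replacement $|\tau(Q,u)|$ cannot increase, no $\col(p,u)$ can decrease, and one of these quantities changes. So the process stops.

To make it effective, find $R$ as in Lem.~\ref{lem:basic}(5). It suffices to test words $v$ shorter than $R$. Indeed, any other $v$ with $uvu\in L_\star$ has the form $v_1uv_2$ with $uv_1u,uv_2u\in L_\star$. If $v_1$ and $v_2$ are harmless, then $vu$ acts on $\tau(Q,u)$ as a product of two permutations. Moreover, for $p'=\tau(p,uv_1)$,
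\[
\col(p',uv_2u)=\col(p',u)\le\col(p,uv_1u)=\col(p,u).
\]
So $v$ is harmless, and the claim follows by induction on $|v|$.

For the final $u$, put $g(q)=\min\{\col(p,u)\mid\tau(p,u)=q\}$. Item 1 is immediate. For item 2, let $p$ attain the minimum for $q$. Then
\[
g(\pi(q))\le\col(q,vu)\le\col(p,uvu)=\col(p,u)=g(q).
\]
Since $\pi$ is a permutation, summing over $q\in I$ forces equality throughout.
\end{proof}

Fix such $u,I,g$, and let $U$ be the open set $T^{|u|}X_u$. By local connectedness, choose a compact \emph{connected} set $B\subseteq U$ with non-empty interior. Choose $\delta^*>0$ such that all points within distance $\delta^*$ of $B$ lie in $U$. Choose $H$ such that for every $z\in X$, some $n$ with $|u|\le n\le H$ has $T^nz$ in the interior of $B$.

Suppose $z,T^nz\in U$ and $n\ge|u|$. By Lem.~\ref{lem:basic}(1), the first $|u|+n$ letters of a clean coding of $T^{-|u|}z$ form a word $uvu\in L_\star$. We call $vu$ a \emph{clean move} from $z$ to $T^nz$. It has length $n$ and satisfies $z\in K_{vu}$.

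A \emph{passage} is a word $s$ with $|u|\le|s|\le H$ for which there is a \emph{witness}
\[
z\in B\cap K_s\cap T^{-|s|}B.
\]
Every passage ends in $u$, again by Lem.~\ref{lem:basic}(1). From every point of $B$ there is a clean move to the interior of $B$ that is a passage. Other passages need not belong to $L_\star$, and these account for the noise.

Let $G$ be the graph on $I$ with an edge $q\to\tau(q,s)$ of colour $\col(q,s)$ for each $q\in I$ and each passage $s$. Define
\[
\Out(q)=\{c\mid c\text{ is the largest colour on some non-empty closed walk reachable from }q\}.
\]
Let $I_c=\{q\in I\mid g(q)\le c\}$, and let $G_c$ be the subgraph on $I_c$ with the edges of colour at most $c$. By Lem.~\ref{lem:saturate}(1), a closed walk with largest colour $c$ lies in $G_c$. By Lem.~\ref{lem:saturate}(2), every clean move permutes $I_c$ without seeing a colour above $c$.

\begin{lemma}\label{lem:sound}
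There is a $\delta_0>0$ with the following property. Suppose $m\ge|u|$, $T^m\alpha\in B$, and $x\in\Sigma^\omega$ satisfies $d(T^n\alpha,C_{x(n)})<\delta_0$ for all $n\ge m-|u|$. Then the state $q$ reached after $m$ letters of $x$ lies in $I$, and the colour of the run on $x$ lies in $\Out(q)$.
\end{lemma}
\begin{proof}
By compactness we can choose $\delta_0$ to meet two finite sets of requirements. First, $\err(\cdot,w)\ge\delta_0$ on $T^{-|u|}B$ for every $w\neq u$ of length $|u|$. Second, $\err(\cdot,s)\ge\delta_0$ on $B\cap T^{-|s|}B$ for every non-passage $s$ with $|u|\le|s|\le H$.

The first ensures that the length-$m$ prefix of $x$ ends in $u$, so $q\in I$. Cut the rest of $x$ at visits to $B$ that are between $|u|$ and $H$ steps apart. By the second requirement every piece is a passage, so the run follows an infinite path of $G$ from $q$. The edges used infinitely often form a closed walk, whose largest colour is the colour of the run.
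\end{proof}

\subsection{Steering by noise}

The converse is harder. Consecutive edges of $G$ may have witnesses far apart in $B$, and noise cannot move the orbit. We must therefore bring the automaton into the right state at a moment when the given orbit is near the right witness.

\begin{lemma}\label{lem:steer}
Let $k=3|I|$. For each $0<\delta\le\delta^*$ there is a bound $t(\delta)$ with the following property. Let $c$ be any colour, let $q_1$ be reachable from $q_0$ in $G_c$, and let $z_0,z_1\in B$. Then some word $s$ of length at most $t(\delta)$ satisfies
\[
\tau(q_0,s)=q_1,\qquad\col(q_0,s)\le c,\qquad\err(z_0,s)\le\delta,\qquad d(T^{|s|}z_0,z_1)\le\delta .
\]
If $T$ is an isometry, we may take $t(\delta)=k\,(H+h(\delta/k))$.
\end{lemma}
\begin{proof}
Put $\eta=\delta/k$ and $t_0=0$. Recursively choose positive numbers $\eta\ge\varepsilon_0\ge\varepsilon_1\ge\cdots$ and define integers $t_j$ so that
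\[
d(z,z')\le\varepsilon_j\ \Longrightarrow\ d(T^iz,T^iz')\le\eta\quad(0\le i\le t_j),
\qquad t_{j+1}=t_j+H+h(\varepsilon_j).
\]
Set $t(\delta)=t_k$. For an isometry we take all $\varepsilon_j=\eta$, which gives the stated value.

For $z\in X$, let $P_j(z)$ be the set of $q\in I_c$ for which some word $s$ of length at most $t_j$ satisfies
\[
\tau(q,s)=q_1,\qquad\col(q,s)\le c,\qquad\err(z,s)\le j\eta,\qquad d(T^{|s|}z,z_1)\le j\eta .
\]
These sets grow with $j$, and $q_1\in P_0(z_1)$. We must show that $q_0\in P_k(z_0)$. We use two rules, the first by reusing a word and the second by concatenating words.
\begin{itemize}
\item[(a)] If $d(z,z')\le\varepsilon_j$, then $P_j(z)\subseteq P_{j+1}(z')$.
\item[(b)] Suppose $z\in K_s$, $|s|\le t_{j+1}-t_j$, $q\in I_c$ and $\col(q,s)\le c$. If $\tau(q,s)\in P_j(T^{|s|}z)$, then $q\in P_{j+1}(z)$.
\end{itemize}

Let $m_j=\max_{z\in B}|P_j(z)|$. We claim that
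\begin{equation}\label{eq:count}
|P_{j+2}(z)|\ge m_j\quad\text{for every }z\in B.
\end{equation}
Let $z^*\in B$ attain $m_j$. Choose $n$ with $|u|\le n\le|u|+h(\varepsilon_j)$ and $d(T^nz,z^*)\le\varepsilon_j$. Then $T^nz\in U$, and $|P_{j+1}(T^nz)|\ge m_j$ by (a). A clean move from $z$ to $T^nz$ permutes $I_c$ and sees no colour above $c$. Its length is $n\le H+h(\varepsilon_{j+1})=t_{j+2}-t_{j+1}$. So (b) gives \eqref{eq:count}.

The $|I|+1$ numbers $m_0\le m_3\le\dots\le m_k$ lie between $1$ and $|I|$. Fix $j\le k-3$ with $m_j=m_{j+3}$. By \eqref{eq:count},
\[
P_{j+2}(z)=P_{j+3}(z)\quad\text{for every }z\in B.
\]
If $z,z'\in B$ are within $\varepsilon_{j+2}$ of each other, then (a) gives $P_{j+2}(z)\subseteq P_{j+3}(z')=P_{j+2}(z')$, and the reverse inclusion follows by symmetry. Thus $P_{j+2}$ is locally constant on $B$. As $B$ is connected, it takes a single value $P$ there, and $q_1\in P$.

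Now let $q\to q'$ be an edge of $G_c$ with $q'\in P$, given by a passage $s$ with witness $z$. Since $T^{|s|}z\in B$, we have $q'\in P_{j+2}(T^{|s|}z)$. Rule (b) gives $q\in P_{j+3}(z)=P$. So $P$ is closed under predecessors in $G_c$, and $q_0\in P\subseteq P_k(z_0)$.
\end{proof}

We next specify how much noise is enough. Fix an interior point $z_\circ$ of $B$. For each passage $s$, fix a witness $z_s$ and a clean passage $s'$ from $T^{|s|}z_s$ to the interior of $B$. Choose $0<\delta_1\le\delta^*$ such that the closed $\delta_1$-balls around $z_\circ$ and around all the points $T^{|ss'|}z_s$ lie in $B$.

For $0<\delta\le\delta_1$, choose $0<\delta'\le\delta$ such that points within $\delta'$ of each other stay within $\delta$ for $2H$ steps. For an isometry take $\delta'=\delta$. Put
\[
\ell(\delta)=t(\delta')+3H .
\]
A \emph{window} for a noise function $\nu$ is an interval $[N,N+\ell(\delta)]$, with $0<\delta\le\delta_1$, throughout which $\nu>\delta$. We call $\nu$ \emph{ample} if it has windows starting arbitrarily late.

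\begin{lemma}\label{lem:complete}
Let $\nu$ be ample, $T^m\alpha\in B$, $q\in I$ and $c\in\Out(q)$. There is a word $y\in\Sigma^\omega$ with $d(T^{m+n}\alpha,C_{y(n)})<\nu(m+n)$ for all $n$, on which the run from $q$ has colour $c$.
\end{lemma}
\begin{proof}
Take a closed walk reachable from $q$ with largest colour $c$. Let $q_1\to q_2$ be an edge of colour $c$ on it, given by a passage $s$. Let $W$ and $W_c$ be the sets of vertices that can reach $q_1$ in $G$ and in $G_c$ respectively. Then $q\in W$ and $q_1,q_2\in W_c$.

A clean passage acts by a permutation $\pi$ along edges of $G$, and on $I_c$ along edges of $G_c$. Hence $\pi^{-1}(W)\subseteq W$ and $\pi^{-1}(W_c)\subseteq W_c$. As the sets are finite, $\pi$ preserves both.

We build $y$ in pieces, each ending at a time when the orbit is in $B$. At each stage, choose a window $[N,N+\ell(\delta)]$ that has not yet begun. Append clean passages along the orbit until the time lies in $[N,N+H]$. These have error $0$ and preserve $W$ and $W_c$.

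In the first window, apply Lem.~\ref{lem:steer} to $G$ itself, that is, with the largest colour of $\mathcal A$. Use precision $\delta'$ and target $(q_1,z_\circ)$. The orbit ends in $B$, and the state is $q_1\in W_c$.

In each later window, apply Lem.~\ref{lem:steer} to $G_c$ with precision $\delta'$ and target $(q_1,z_s)$, and then append $ss'$. Since $z_s\in K_{ss'}$ and $|ss'|\le2H$, the error is at most $\delta$ and the orbit ends in $B$. The state reached is $\tau(q_2,s')\in W_c$.

Each of these operations finishes by time $N+H+t(\delta')+2H$, so all non-zero errors are below $\nu$. After the first steering step no colour above $c$ appears, and $c$ appears in every later window.
\end{proof}

\subsection{The decision procedure}

\begin{theorem}\label{thm:main}
Let a semi-algebraic coded system and an $\omega$-regular language $L$ be given.
\begin{enumerate}
\item It is decidable whether $\Traces\subseteq L$, and whether $\Traces\cap L=\emptyset$.
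\item Given also an algebraic point $\alpha\in X$ and an effective ample noise function $\nu$, the same two questions are decidable for $\traces(\alpha,\nu)$.
\item One can compute an effective noise function $\nu_0$ such that every noise function with $\nu(n)\ge\nu_0(n)$ for all large $n$ is ample.
\end{enumerate}
\end{theorem}
\begin{proof}
We first check that the construction is effective. Lem.~\ref{lem:saturate} computes $u$, and hence $U$. Take an algebraic point of $U$ and a closed Euclidean ball around it, of rational radius, whose intersection with $X$ lies in $U$. Let $B$ be the connected component of this intersection that contains the point. There are finitely many components, so $B$ is a neighbourhood of the point in $X$.

Being a passage or a witness is a first-order condition. So are the requirements on $H$, $\delta^*$, $\delta_0$, $\delta_1$, and, for rational arguments, on $h$, $\varepsilon_j$ and $\delta'$. All these objects can therefore be found by search. Thus $G$, the sets $\Out(q)$, and $\ell$ on rational arguments are computable.

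For item 3, take $\delta_1$ rational and split $\mathbb N$ into consecutive blocks. Give the $j$-th block $\ell(\delta_1/j)+1$ elements, and let $\nu_0=2\delta_1/j$ on it. Every sufficiently late block is then a window for $\nu$.

For item 1, we claim that the colours of runs on words of $\Traces$ are exactly the elements of $\bigcup_{q\in I}\Out(q)$. One inclusion is Lem.~\ref{lem:sound}. For the other, let $c\in\Out(q)$ and choose $w$ with $\tau(q_{\mathsf{init}},w)=q$. Put $\alpha=T^{-|w|}z_\circ$, and obtain $\nu$ from $\nu_0$ by raising its first $|w|$ values above the diameter of $X$. Lem.~\ref{lem:complete} with $m=|w|$ gives a word $wy\in\traces(\alpha,\nu)$ whose run has colour $c$. It remains to inspect the parities in a finite set.

For item 2, compute $m\ge|u|$ such that $T^m\alpha\in B$ and $\nu(n)<\delta_0$ for all $n\ge m-|u|$. List the words $w$ of length $m$ with $d(T^n\alpha,C_{w(n)})<\nu(n)$ for all $n<m$. These are the length-$m$ prefixes of words in $\traces(\alpha,\nu)$. By Lems.~\ref{lem:sound} and~\ref{lem:complete}, the colours of runs on $\traces(\alpha,\nu)$ are exactly the elements of $\bigcup_w\Out(\tau(q_{\mathsf{init}},w))$.
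\end{proof}

The graph also tells us when the model suffices to decide membership of one particular trace, which is the question that motivates \cite{V}.

\begin{corollary}\label{cor:single}
There is a procedure that takes a semi-algebraic coded system, an $\omega$-regular language $L$, an algebraic point $\alpha$, any effective noise function $\nu$, and oracle access to a word $x\in\traces(\alpha,\nu)$. If it halts, it correctly reports whether $x\in L$. If it does not halt, then every prefix of $x$ extends both to a word in $L$ and to a word outside $L$ within $\traces(\alpha,\max(\nu,\nu_0))$.
\end{corollary}
\begin{proof}
Compute $N$ beyond which $\nu<\delta_0$. At each time $m\ge N+|u|$ with $T^m\alpha\in B$, compute the state $q$ reached after $m$ letters of $x$. If all elements of $\Out(q)$ have the same parity, answer accordingly. This is correct by Lem.~\ref{lem:sound}. Otherwise Lem.~\ref{lem:complete}, applied to the ample function $\max(\nu,\nu_0)$, supplies both extensions of the length-$m$ prefix.
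\end{proof}

\section{The Toric and Sturmian Cases}

For rotations, ampleness follows from explicit lower bounds on the noise. We regard the circle either as $\mathbb R/\mathbb Z$ with its usual metric or as the unit circle with the Euclidean metric. In the second item below, the metric is Euclidean.

\begin{theorem}\label{thm:rates}
Let $\nu$ be a noise function for a coded system, and let the automaton have state set $Q$.
\begin{enumerate}
\item If $T$ is an irrational rotation of the circle and $\nu(n)>150|Q|^2/n$ for all large $n$, then $\nu$ is ample.
\item Let $\gamma\in\mathbb C^D$ have algebraic coordinates of modulus $1$, and let $T$ be multiplication by $\gamma$ on $X=\cl\{\gamma^n\mid n\in\mathbb N\}$. From $\gamma$ alone one can compute a rational $\kappa>0$ such that $\nu$ is ample whenever $\nu(n)\ge n^{-\kappa}$ for all large $n$.
\end{enumerate}
In both cases, if the system is semi-algebraic, $\alpha$ is algebraic and $\nu$ is effective, then it is decidable whether all, some or none of the words in $\traces(\alpha,\nu)$ are accepted.
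\end{theorem}
\begin{proof}
Rotations are isometries, so $\ell(\delta)=k\,h(\delta/k)+(k+3)H$ with $k\le3|Q|$.

For item 1, let the rotation be by $\theta$ turns. There are infinitely many reduced fractions $p/N$ with $|\theta-p/N|<1/N^2$. For such $N$, any $N$ consecutive orbit points lie within $1/N$ turns of the respective vertices of a regular $N$-gon. They therefore come within $3/(2N)$ turns of every point, and $h(10/N)\le N$ in either metric.

Take $\delta=10k/N$. For large $N$ we have $\delta\le\delta_1$ and $\ell(\delta)\le(k+1)N$. Since $k(k+2)\le15|Q|^2$, every $n\in[N,N+\ell(\delta)]$ satisfies
\[
\nu(n)>\frac{150|Q|^2}{(k+2)N}\ge\frac{10k}{N}=\delta .
\]
So this interval is a window.

For item 2, we bound $h$ by a quantitative form of the classical kernel proof of Kronecker's theorem (cf.\ \cite[Lem.~2.1]{HJ}). For $v\in\mathbb Z^D$ write $z^v=\prod_jz_j^{v_j}$. Baker's theorem \cite{BW} gives a computable positive integer $A_0$ such that $|\gamma^v-1|\ge(2+\|v\|_\infty)^{-A_0}$ whenever $\gamma^v\neq1$. On the torus, put
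\[
\Phi(z)=\prod_{j=1}^D\Bigl|\frac{1+z_j}2\Bigr|^{2M}=\sum_{\|v\|_\infty\le M}a_vz^v .
\]
The coefficients are non-negative and sum to $1$, and $a_0\ge(2M+1)^{-D}$. Let $y\in X$, and note that $\gamma^v=1$ implies $y^v=1$. With $R=4(M+2)^{A_0}(2M+1)^D$, summing geometric series gives
\[
\frac1R\sum_{n<R}\Phi(\gamma^ny)\ \ge\ a_0-\frac{2(M+2)^{A_0}}R\ \ge\ \frac1{2(2M+1)^D}.
\]
On the other hand, $d(z,1)>\varepsilon$ implies $\Phi(z)\le\exp(-M\varepsilon^2/(4D))$. Taking $M=\lceil\varepsilon^{-3}\rceil$, we see that for small $\varepsilon$ some $n<R$ has $d(\gamma^ny,1)\le\varepsilon$. By translation invariance, $h(\varepsilon)=O(\varepsilon^{-A})$ with $A=3(A_0+D)$.

Put $\kappa=1/(2A)$ and $\delta=(3N)^{-\kappa}$. Then $\ell(\delta)=O(\sqrt N)$. For large $N$, the interval $[N,N+\ell(\delta)]$ lies in $[N,2N]$, where $\nu\ge(2N)^{-\kappa}>\delta$. So it is a window.

The final assertion follows from Thm.~\ref{thm:main}(2).
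\end{proof}

A Sturmian system is the rotation of $\mathbb R/\mathbb Z$ by an irrational $\theta\in(0,1/2)$, with $C_1=[0,\theta]$ and $C_0=[\theta,1]$. Here $K_{11}=\{0\}$ and $X_{11}=\emptyset$, so the system is not tight. It is semi-algebraic on the unit circle if $e^{2\pi i\theta}$ is algebraic. It is also semi-algebraic if $\theta$ is algebraic, as one sees by drawing $\mathbb R/\mathbb Z$ as the boundary of a square. In both cases Thm.~\ref{thm:main} applies. For a given automaton, the Diophantine obstacle of \cite[Sec.~5]{V} therefore disappears once the noise is eventually above $150|Q|^2/n$.

The order $1/n$ cannot be lowered in Lem.~\ref{lem:complete}. Take $\theta=(3-\sqrt5)/2$, for which the distance from $n\theta$ to the nearest integer is at least $1/(3n)$ for all $n\ge1$. Let $L$ say that $11$ occurs infinitely often. By the proof of Thm.~\ref{thm:tight} some noisy trace lies in $L$, so some $\Out(q)$ contains an even colour. Now take $\alpha=0$ and $\nu(n)=1/(3n+3)$. For small $\delta$, the inequality $\err(z,11)<\delta$ forces $d(z,0)<\delta$. An occurrence of $11$ at a large index $n$ would thus put $n\theta$ at distance less than $1/(3n)$ from an integer, which is impossible. Hence the conclusion of Lem.~\ref{lem:complete} fails for this noise.

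We leave open the decidability of model checking for a prescribed noise function that is not ample, and the decidability of tightness on tori of dimension at least two.

\end{document}
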